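# Can the Coupling Keep Time? Kakeya Pairings Remove the Loss Floor of Time-Blind Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching model that never sees the interpolation time has a loss floor with two parts, a *coupling variance* and a *time-blindness gap*. Helbling et al. identify the coupling as the main lever on this floor. How far can that lever be pulled? We prove that in every dimension $d\ge2$, some coupling makes both parts exactly zero if and only if the data distribution has no atoms. Such couplings are dense, and two linear measurements of their interpolant determine the time, the noise and the data point. The proof is a Kakeya-type construction with prescribed marginals, which confines the interpolant to a set of volume zero. Atoms of masses $m_i$ force a floor of at least $\frac1{147}\sum_i m_i^3$. We also quantify the price of regularity. For Gaussian data on a line, the least loss over all couplings and all $L$-Lipschitz time-blind fields lies between $c(\log L)^{-2}$ and $C(\log L)^{-1/8}$, whereas time-conditioned fields achieve $O(1/L)$.

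## 1 Introduction

Flow matching [1, 2] regresses a velocity field onto straight segments joining noise to data. Helbling et al. [3] split the irreducible loss of a time-blind field into a coupling variance $\mathcal C_\pi$ and a time-blindness gap $\Delta_\pi$. For independent coupling and Gaussian data with $k$ spikes, they prove $\Delta_\pi/\mathcal C_\pi=O(1/(d-k))$ on time intervals where their variance clock is invertible. They conclude that one should improve the coupling, after which the gap is what remains.

But the gap also depends on the coupling. We therefore ask: **what is the smallest value of $\mathcal C_\pi+\Delta_\pi$ over all couplings?**

One expects a positive answer. Optimal transport removes $\mathcal C_\pi$ by keeping particles from being in the same place at the same time. A time-blind field needs particles to agree on their velocity even when they visit a place at *different* times. Gaussian noise fills the space, so every particle travels through the starting points of others.

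Nevertheless the answer is zero unless the data has atoms. Segments can start almost everywhere and still spend almost all of their time in a set of volume zero, which leaves room to give different velocities different locations.

We make three contributions.

1. **A coupling with no floor.** For all atomless data, a dense set of couplings has $\mathcal C_\pi=\Delta_\pi=0$ (Theorem 1).
2. **A matching obstruction.** Any atom forces a positive floor, uniformly over couplings and dimensions (Theorem 2).
3. **An exponential price for hiding time.** For Gaussian data on a line, loss $\alpha$ requires Lipschitz constant $\exp(\alpha^{-\Theta(1)})$ without time and only $O(1/\alpha)$ with it (Theorem 3).

## 2 Problem Setup

**Couplings.** Let $d\ge2$ and $\mu=\mathcal N(0,I_d)$. Let $\nu$ be a data distribution with finite second moment. The set $\Pi$ of couplings of $\mu$ and $\nu$ is compact and metrizable in the weak topology. Draw $(\varepsilon,x)\sim\pi\in\Pi$ and an independent $t\sim\mathcal U[0,1]$, and set
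$$z=z_t=(1-t)\varepsilon+tx,\qquad u=x-\varepsilon .$$

**The floor.** A time-blind field has loss $\mathcal L_\pi(f)=\mathbb E\|f(z)-u\|^2$. By [3, Proposition 1], its minimum over Borel fields is
$$F(\pi)=\underbrace{\mathbb E\,\mathrm{Var}(u\mid z,t)}_{\mathcal C_\pi}+\underbrace{\mathbb E\,\mathrm{Var}\big(\mathbb E[u\mid z,t]\mid z\big)}_{\Delta_\pi}.$$
We also consider the best loss available at a given regularity,
$$F_L=\inf_{\pi\in\Pi}\ \inf_{\mathrm{Lip}(f)\le L}\mathcal L_\pi(f).$$

## 3 The Coupling Can Remove the Whole Floor

### 3.1 Atomless Data Admits an Exact Clock

Suppose $\nu$ has no atoms. Fix a linear surjection $P:\mathbb R^d\to\mathbb R^2$ such that the law of $Px$ has none. Almost every $P$ qualifies, by Fubini's theorem applied to the event $Px=Px'$ for independent $x,x'\sim\nu$.

**Theorem 1 (Zero floor).** *There is a dense $G_\delta$ set of couplings $\pi\in\Pi$ such that:*

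1. *$(t,\varepsilon,x)$ is almost surely a Borel function of $Pz$, so $\mathcal C_\pi=\Delta_\pi=0$;*
2. *$z$ lies almost surely in a set of Lebesgue measure zero;*
3. *$x=\Phi(\varepsilon)$ almost surely for a Borel map $\Phi$.*

*(Proof in Appendices A.1–A.4.)*

Density puts these couplings arbitrarily close to the independent coupling, and also arbitrarily close to optimal transport. The only property of the noise that the proof uses is absolute continuity.

**The resulting field.** Let $f$ be the decoded velocity on the null set in (2), and $f=\Phi-\mathrm{id}$ elsewhere. This field has zero loss, and one Euler step $\varepsilon+f(\varepsilon)$ samples $\nu$ exactly. Almost every training segment solves $\dot z=f(z)$ at almost every time. The field is only Borel, and we do not claim that this ODE has unique solutions.

**The mechanism.** Group the noise–data pairs into small cells. Inside each cell, re-pair the points so that their segments mostly lie in a set of tiny volume. These sets can be made nearly disjoint. Then $z$ reveals its cell, which approximately reveals both endpoints and hence the time. The difficulty is to compress the segments while preserving both marginals exactly, for an arbitrary atomless $\nu$.

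### 3.2 Atoms Are the Only Obstruction

All noise points on one ray that are sent to an atom must finish along the same stretch of that ray, at different speeds.

**Theorem 2 (Atoms force a floor).** *For every $d\ge2$ and every coupling,*
$$F(\pi)\ \ge\ \frac1{147}\sum_a\nu(\{a\})^3 .$$
*(Proof in Appendix A.5.)*

Thus $\inf_\pi F(\pi)=0$ exactly when $\nu$ is atomless, and the infimum is then attained. A training set of $n$ distinct points has floor at least $1/(147n^2)$. This obstruction is specific to time-blindness, since optimal transport gives $\mathcal C_\pi=0$ for atomic data too.

Theorem 1 also needs $d\ge2$. If $d=1$ and $\nu$ is carried by $[-R,R]$, noise from $[R+1,R+2]$ and from $[3R+3,3R+4]$ must cross $[R,R+1]$. The two groups do so at bounded speeds that differ by at least one, which bounds the floor away from zero.

## 4 Regular Fields Pay an Exponential Price

Lipschitz fields are dense in $L^2$, so Theorem 1 gives $F_L\to0$ for atomless data. To study the rate, we take the low-rank setting of [3] with no residual variance. Let $\nu$ be carried by a linear subspace $V$ of dimension $1\le k<d$, and let $P_\perp$ project onto $V^\perp$.

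**Theorem 3 (Logarithmic decay).** *The following hold for all large $L$, with positive constants depending on $d$ and $\nu$.*

1. *If $k=1$, then $F_L\ge c(\log L)^{-2}$.*
2. *If $k=2$, then $F_L\ge c_\kappa L^{-\kappa}$ for every $\kappa>0$.*
3. *If $\nu$ is the standard Gaussian on $V$, for any $k$, then $F_L\le C(\log L)^{-1/8}$.*

*(Proof in Appendix B.)*

For comparison, take the Gaussian data in (3) and the coupling $x=\varepsilon-P_\perp\varepsilon$. The time-conditioned field
$$v(z,t)=-\min\{L,(1-t)^{-1}\}\,P_\perp z$$
is $L$-Lipschitz in $z$ and has loss $(d-k)/(3L)$. For $k\le2$, no choice of coupling gives a time-blind field any polynomial rate.

The proof of the lower bounds shows that Kakeya geometry is unavoidable here. From any time-blind field with small loss, it extracts a small subset of $\mathbb R^{k+1}$ containing a fixed fraction of a tube in each of many directions.

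## 5 Related Work

**Time-blind models.** Sun et al. [4] and Helbling et al. [3] recover time approximately, by concentration in high dimension under independent coupling. Our recovery is exact and already works in the plane. Lee et al. [5] prove that the time-blind field of the independent coupling transports noise to data on smooth manifolds of codimension at least two, with a random arrival time. De Nitti and Fernández-Real [6] realize transport maps as time-one flows of autonomous fields. In both constructions the velocity may vary along a trajectory, whereas zero loss requires it to be constant.

**Straight couplings.** Couplings with $\mathcal C_\pi=0$ are the straight couplings of Liu et al. [2]. They need not be optimal [7], and $\mathcal C_\pi$ is not lower semicontinuous [8]. These results give the field access to time.

**Kakeya and Nikodym sets.** Nikodym [9] and Davies [10] constructed lines through the points of a planar set that add no area outside it. Lemma A.1 is a Perron tree in essentially Keich's form [11]. For singular data we borrow an idea of Bateman and Katz [12]: critical branching makes a union of tubes logarithmically larger near its root than far from it. See [13] for general direction sets. Baire category was used for Kakeya and Nikodym sets in [14, 15]. The new geometric statement here is Proposition A.4, which prescribes the laws of both endpoints and allows any atomless target. Our rate lower bounds use the estimates of Córdoba [16] and Wang and Zahl [17].

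## 6 Discussion

For atomless data, the coupling can carry all the information that the time input would supply. Reading that information can require a very rough field, so our couplings mark the limit of coupling design and are not a training proposal. In particular, a small irreducible loss does not by itself indicate an easy regression problem. We leave open the exact exponent of $\log L$ when $k=1$, and the sharp floor for $n$-point data.

## Appendix A. Proofs for Section 3: Removing the Floor

We write $|\cdot|$ for Lebesgue measure and $\|\gamma\|$ for total mass. Points of the plane are $(s,y)$, and $E(s)$ is the vertical slice of a set $E$. For a finite measure $\gamma$ on pairs of points, its *occupation measure* is
$$\rho_\gamma(E)=\int\!\!\int_0^1\mathbf 1_E(z_t)\,dt\,d\gamma .$$
A *partial coupling* of two measures has marginals dominated by them. Throughout, $0<\tau\le1/20$.

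### A.1 A Perron Tree with Two Ends

For an integer $N\ge2$ and $\omega\in\{0,1\}^{2N}$, set
$$h=4^{-N},\qquad s_j=2\tau+(1-4\tau)\min\{j/N,1\},\qquad \ell_\omega(s)=\sum_{j=1}^{2N}2^{-j}\omega_j(s-s_j).$$
Define the tubes $T_\omega=\{|y-\ell_\omega(s)|\le h\}$ and $T'_\omega=\{|y-\ell_\omega(s)|<\tau h/2\}$.

**Lemma A.1.**

1. *For $2\tau-1/N\le s\le1-2\tau+1/N$, the $2h$-neighborhood of $\{\ell_\omega(s)\}_\omega$ has length at most $12/N$.*
2. *The tubes $T'_\omega$ are disjoint over $s\ge1-\tau$.*
3. *The tubes $T_\omega$ cover $[-\tau,\tau]\times[-\tau/2,0]$.*

*Proof.* For (1), choose $j\le N$ with $|s-s_j|\le2/N$. The terms after the $j$th contribute at most
$$2^{-j}\sum_{i\ge1}2^{-i}\,\frac{i+2}N=\frac{4\cdot2^{-j}}N$$
in absolute value. The first $j$ digits have $2^j$ possible values, so the length is at most $2^{j+1}(4\cdot2^{-j}/N+2h)\le12/N$.

For the other claims, put $a_j=|s-s_j|$ and list the sums $\sum_j2^{-j}\omega_ja_j$ in lexicographic order. Consecutive differences have the form
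$$ha_j+\sum_{i>j}2^{-i}(a_j-a_i).$$
If $s\ge1-\tau$, the $a_j$ are nonincreasing and at least $\tau$. Each difference is then at least $\tau h$, which gives (2).

If $|s|\le\tau$, the $a_j$ are nondecreasing and lie in $[\tau,1]$. The list of values $-\ell_\omega(s)$ starts at $0$, ends above $\tau/2$, and never rises by more than $h$ in one step. This gives (3). ∎

### A.2 A Branching Construction for Concentrated Data

The *cone* $C(I,b)$ is the triangle with base $\{0\}\times I$ and apex $(1,b)$. Its slices are $(1-s)I+sb$. The line from $(0,y)$ to $x=(x_1,x_2)$ crosses $s=1$ at height
$$q_y(x)=y+(x_2-y)/x_1 .$$
An *$\eta$-load* on $C(I,b)$ is a measure of mass $|I|$ carried by points $x$ with $|q_y(x)-b|\le\eta|I|$ for all $y\in I$.

For $0\le s\le1-\tau$, put $\theta=\tau s/(1-s)\le s$ and define
$$p_0=1,\qquad p_{n+1}=p_n-\tfrac\theta2p_n^2 .$$
Since $1/p_{n+1}-1/p_n\in[\theta/2,\theta]$,
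$$\frac1{1+Ns}\le p_N(s)\le\frac1{1+N\tau s/2}.\tag{1}$$

**Lemma A.2.** *Let $N\ge1$, $0<\delta\le\tau$ and $\eta_n=\delta(\delta\tau/6)^{N-n}$. Let $\beta_0$ be an $\eta_0$-load on $C(I_0,0)$, where $I_0=[-w,w]$. Suppose it is carried by $\{1\le s\le1+\eta_0\}$ and vanishes on every line meeting the base.*

*Then there are finitely many cones with nonoverlapping bases in $I_0$, carrying $\delta$-loads whose sum is at most $\beta_0$. Their union $U$ lies in $\{|y|\le4w\}$ and satisfies*
$$\big|\,|U(s)|-(1-s)p_N(s)|I_0|\,\big|\le3N\delta|I_0|\qquad(0\le s\le1-\tau).$$

*Proof.* On the support of $\beta_0$,
$$0\le q_{y'}-q_y\le\eta_0(y'-y)\qquad(y\le y').\tag{2}$$

**Step 1: Split one cone.** Let $\beta\le\beta_0$ be an $\eta$-load on $C(I,b)$, where $I\subset I_0$, $\eta=\eta_n$ and $n<N$. Put $\eta'=\eta_{n+1}$ and fix any $h_*>0$. We will find finitely many nonoverlapping intervals $[y_i,y_i+2h_i]\subset I$, in increasing order, and nondecreasing numbers $g_i$, such that
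$$h_i\le h_*,\qquad |g_i-b|\le\eta|I|,\qquad \sum_i2h_i\ge(1-\delta)|I| .$$
Moreover, the *children*
$$C([y_i,y_i+h_i],\,g_i+\tau h_i),\qquad C([y_i+h_i,y_i+2h_i],\,g_i)$$
will carry $\eta'$-loads whose total is at most $\beta$.

Set $K=2/(\tau\eta')$. We maintain a state $(y,g,\beta')$ with $y\in I$, $|g-b|\le\eta|I|$, and $\beta'\le\beta$ carried by $\{q_y\ge g\}$. Start from $(\min I,\ b-\eta|I|,\ \beta)$.

Suppose $y<\max I$ and $\beta'\ne0$. Lines through $(0,y)$ are null, so $g<b+\eta|I|$ and
$$m(r):=\beta'\{q_y\le g+r\}\to0\qquad(r\downarrow0).$$
Choose $r_0>0$ with $g+r_0\le b+\eta|I|$, $r_0/\tau\le h_*$ and $y+2r_0/\tau\le\max I$. One of two moves applies.

- *Discard.* If $m(r)\le Kr$ for some $r\in(0,r_0]$, delete that mass and increase $g$ by $r$.
- *Branch.* Otherwise $m(r)>Kr$ on $(0,r_0]$. Partition $(0,r_0]$ into intervals of the form $((1-\eta'/2)r,r]$. Since $m(0+)=0$ and $m(r_0)>Kr_0$, the function $m$ increases by more than $K\eta'r/2=r/\tau=:h$ on one of them. For this $r$, also $m(\eta'r/2)>h$. These two disjoint windows supply submeasures of mass $h$ on which $q_y$ is within $\eta'h/2$ of $g+\tau h$ and of $g$, respectively. By (2) and $\eta_0\le\eta'/4$, they are $\eta'$-loads on the two children over $[y,y+2h]$. Remove them from $\beta'$ and increase $y$ by $2h$.

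Both moves preserve the state conditions, by (2). So does passage to the limit along a sequence of moves, since $y$ and $g$ increase and $\beta'$ decreases. Continue by transfinite recursion. Each move strictly increases $y+g$, so the process stops at a countable ordinal, with $y=\max I$ or $\beta'=0$.

The total discarded mass is at most $2K\eta|I|=\frac23\delta|I|$, and each branching move uses equal amounts of mass and base length. In either stopping case, the intervals therefore have total length at least $(1-\frac23\delta)|I|$. Keep a large enough finite subfamily.

**Step 2: Compute one generation.** The cones $G_i=C([y_i,y_i+2h_i],g_i)$ have disjoint interiors, because their bases and apexes are ordered alike. Their slices lie within $\eta|I|$ of the parent slice $C(s)$ and have total length at least $(1-\delta)|C(s)|$. Hence
$$\Big|C(s)\,\triangle\bigcup_iG_i(s)\Big|\le(\delta+4\eta)|I|\le2\delta|I|.\tag{3}$$

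Fix $s\le1-\tau$. The second child occupies the upper half of $G_i(s)$. The first occupies the lower half, shifted upward by the fraction $\theta\le1$ of its own length. So fractions $\theta/2$, $1-\theta$ and $\theta/2$ of $G_i(s)$ are covered zero, one and two times. For $p\in[0,1]$, the average over $G_i(s)$ of $\prod_{\text{children }C'}(1-p\mathbf 1_{C'(s)})$ is therefore
$$1-\big(p-\tfrac\theta2p^2\big).\tag{4}$$

**Step 3: Track an almost conserved quantity.** Start with $C(I_0,0)$ in generation $0$. Split cones one at a time until all have generation $N$. For the current finite family, with generations $n(C)$, define
$$\Psi(s)=\int\Big[1-\prod_C\big(1-p_{N-n(C)}(s)\mathbf 1_{C(s)}(y)\big)\Big]dy .$$
Initially $\Psi(s)=(1-s)p_N(s)|I_0|$, and at the end $\Psi(s)=|U(s)|$.

Consider splitting a cone $C$ with base $I$ when $J$ other cones are present. The product of their factors is a step function with values in $[0,1]$ and at most $2J$ jumps. Replacing $C(s)$ by $\bigcup_iG_i(s)$ changes $\Psi$ by at most $2\delta|I|$, by (3). Passing next to the children leaves the integral unchanged on each $G_i(s)$ that contains no jump, by (4). The other slices contribute at most $4Jh_*$, which is below $\delta|I|$ if we choose $h_*$ small enough at this split.

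The bases in each generation have total length at most $|I_0|$, so the accumulated error is at most $3N\delta|I_0|$. Finally, a split moves apexes by at most $|I|$ and at least halves base lengths. Thus $U\subset\{|y|\le4w\}$. ∎

### A.3 Compression with Prescribed Marginals

In this subsection $\mu$ and $\nu$ are nonzero finite measures on $\mathbb R^2$, with $\mu$ absolutely continuous and $\nu$ atomless.

**Lemma A.3.** *There are nonzero partial couplings $\gamma$ of $\mu,\nu$ and Borel sets $E$ with $\rho_\gamma(E^c)\le7\tau\|\gamma\|$ and $|E|/\|\gamma\|$ arbitrarily small.*

*Proof.* We may restrict the measures, multiply them by positive constants, and change affine coordinates.

**Step 1: Normalize.** Take $\mu$ to be area on a Borel set $A$ of positive measure. If $\nu$ charges a line, restrict $\nu$ to that line. Choose a point of $\operatorname{supp}\nu$ and a different density point of $A$, off that line if there is one. Send them to $(1,0)$ and $(0,0)$ and restrict to small neighborhoods. Then $\nu$ is carried by $\{|s-1|<\tau\}$, and $A$ lies in an open set $\Omega\subset\{|s|<\tau\}$ such that every line meeting $\Omega$ is $\nu$-null.

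Let $A'$ consist of the points of $A$ that are density points of their vertical slice. Then $|A\setminus A'|=0$. For each data point $x$, a set of slopes of positive measure gives lines through $x$ that meet $A'$ in positive length. By Fubini's theorem, one slope works for a set of $x$ of positive measure. Restrict $\nu$ to that set and shear the slope to zero.

For $\nu$-almost every $x$, the set $A_0=\{s:(s,x_2)\in A'\}$ now has positive length. Dominated convergence gives
$$\big|(A_0\times[x_2-w,x_2+w])\setminus A\big|=o(w)\qquad(w\to0).\tag{5}$$
After one more restriction, the law of the height $x_2$ is either absolutely continuous or singular.

**Step 2: Absolutely continuous heights.** Write $\nu=\int\sigma_y\otimes\delta_y\,dy$. Choose a height at which (5) holds and $\sigma_y\ne0$. We may require it to be a Lebesgue point of $y\mapsto\int\psi\,d\sigma_y$ for a countable dense family of $\psi\in C[1-\tau,1+\tau]$ that includes $1$. Translate this height to $0$.

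Apply $(s,y)\mapsto(s,y/w)$ and divide masses by $w$. This preserves the ratio $|E|/\|\gamma\|$. As $w\to0$, the rescaled data measure converges vaguely to $\sigma_0\otimes dy$.

Fix $N$ and use the tubes of Lemma A.1. For small $w$, every open tube $T'_\omega$ has data mass at least $\|\sigma_0\|\tau h/2$. By (5), the part $S$ of the rescaled $A$ in $[-\tau,\tau]\times[-\tau/2,0]$ has area at least $|A_0|\tau/4$.

Partition $S$ into sets $S_\omega\subset T_\omega$, each of area at most $4\tau h$. With $c=\min\{1,\|\sigma_0\|/8\}$, couple $c$ times area on $S_\omega$ to an equal amount of data in $T'_\omega$. These thin tubes are disjoint over the data, so the sum $\gamma$ is a partial coupling. Its mass is at least $c|A_0|\tau/4$, independently of $N$.

Each segment stays in its tube by convexity. Hence all but a fraction $6\tau/(1-2\tau)\le7\tau$ of it lies in
$$E=\bigcup_\omega T_\omega\cap\{2\tau\le s\le1-2\tau\}.$$
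Since $|E|\le12/N$, letting $N\to\infty$ settles this case.

**Step 3: Singular heights.** A singular measure on the line has infinite symmetric derivative almost everywhere with respect to itself. So $\nu$-almost every $x^*$ satisfies
$$w^{-1}\nu\big(Q\times[x_2^*-w,x_2^*+w]\big)\to\infty\qquad(w\to0)\tag{6}$$
for every rational open interval $Q\ni x_1^*$. Choose such a point that also satisfies (5). Translate $y$ and change $s$ affinely so that $x^*=(1,0)$ and $0\in A_0$ is a density point of $A_0$.

Fix $N$ and $\delta$, and take $\eta_0$ from Lemma A.2. Stretch $s$ by $\lambda=1+\eta_0/2$. For small $w$, (6) supplies a measure $\beta_0\le\nu$ of mass $2w$ on $[1,1+\eta_0]\times[-\eta_0w,\eta_0w]$. It is an $\eta_0$-load on $C([-w,w],0)$, whose base lies in $\Omega$. Apply Lemma A.2.

Partition $S=A\cap U\cap\{0\le s\le\tau\}$ among the resulting cones. A cone with base $I$ receives area at most $|I|$, so we can couple its share to part of its load. This defines a partial coupling $\gamma$ of mass $|S|$.

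Let $\varepsilon\in C(I,b)$ be paired with $x$. The point $\varepsilon$ lies on a line through $(1,b)$ and some $(0,y)$ with $y\in I$. The vertical distance from $x$ to this line is $x_1|q_y(x)-b|\le2\delta|I|$, and the same bound holds along the segment $[\varepsilon,x]$. Thicken each cone vertically by $2\delta|I|$, and let $E$ be the part of their union over $[\tau,1-\tau]$. Then $\rho_\gamma(E^c)\le7\tau\|\gamma\|$.

By Lemma A.2, (1) and (5),
$$\frac{|E|}{2w}\le\frac2{N\tau^2}+(3N+4)\delta,\qquad
\frac{\|\gamma\|}{2w}\ge\frac12\int_{\lambda A_0\cap[0,\tau]}\frac{ds}{1+Ns}-3N\delta-o(1).$$
Let $w\to0$ and then $\delta\to0$. Since $\lambda A_0\to A_0$ in measure, the infimum of $|E|/\|\gamma\|$ is at most
$$\frac4{\tau^2}\Big(\int_{A_0\cap[0,\tau]}\frac{ds}{s+1/N}\Big)^{-1}.$$
The integral diverges as $N\to\infty$, because $0$ is a density point of $A_0$. ∎

**Proposition A.4 (Compression).** *If $\|\mu\|=\|\nu\|$, then for every $\delta>0$ there are a coupling $\gamma$ of $\mu,\nu$ and a Borel set $E$ with*
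$$|E|\le\delta\|\gamma\|,\qquad\rho_\gamma(E^c)\le\delta\|\gamma\| .$$

*Proof.* Call a partial coupling *admissible* if it has such a set. A countable sum of admissible measures also has one, namely the union of their sets.

Repeatedly choose an admissible partial coupling of the remaining marginals whose mass is at least half the supremum available. The chosen masses tend to zero. If any mass remained in the limit, Lemma A.3 would give a nonzero admissible partial coupling that was available at every stage. This is a contradiction. ∎

### A.4 Proof of Theorem 1

Return to $\mathbb R^d$, and let $\rho_\gamma$ denote the planar occupation measure of $Pz_t$. Proposition A.4 applies to the projections of any submeasures of $\mu$ and $\nu$ with equal mass. We lift the resulting coupling by drawing each endpoint conditionally on its projection.

**Step 1: Compressed couplings are dense.** Let $\gamma$ be a partial coupling. Cut $\mathbb R^{2d}$ into cubes of side $1/n$. On each cube, replace $\gamma$ by a coupling of the same two marginals from Proposition A.4, with $\delta=1/n$. Cubes are product sets, so no mass leaves its cube.

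The resulting measures $\gamma_n$ have the marginals of $\gamma$ and converge weakly to it. By inner regularity, there are compact sets $K_n\subset\mathbb R^2$ with
$$|K_n|+\rho_{\gamma_n}(K_n^c)\to0.\tag{7}$$

**Step 2: Give different cells different sets.** Fix $\pi\in\Pi$ and $r,\zeta>0$. Cut $\mathbb R^{2d}$ into cubes of side $r$. Select $M$ cubes of positive mass that together carry mass at least $1-\zeta$. Let $\bar\gamma_i$ be the product coupling of the two marginals of $\pi$ restricted to the $i$th cube.

Each $\rho_{\bar\gamma_i}$ is absolutely continuous, because the noise is. Choose $a>0$ such that $\rho_{\bar\gamma_i}(B)<\zeta/M$ for all $i$ whenever $|B|\le Ma$.

We now choose, in order, measures $\gamma_i$ with the marginals of $\bar\gamma_i$ and compact sets $K_i$ such that
$$|K_i|\le a,\qquad\rho_{\gamma_i}(K_i^c)<\zeta/M,\qquad\rho_{\gamma_i}(K_1\cup\dots\cup K_{i-1})<\zeta/M .$$
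The first two conditions follow from (7). The third holds once $\gamma_i$ is close enough to $\bar\gamma_i$, by the portmanteau theorem for closed sets.

Use the $\gamma_i$ on the selected cubes and leave $\pi$ unchanged elsewhere. The new coupling gives every cube its original mass. Under it, the first index $i$ with $Pz\in K_i$ identifies the cube of $(\varepsilon,x)$ with probability at least $1-3\zeta$.

**Step 3: Apply Baire's theorem.** Let $\phi(\varepsilon,x)$ be the coordinatewise arctangent. Define
$$D_1=\inf_g\mathbb E\|\phi-g(Pz)\|^2,\qquad D_2=\inf_g\mathbb E\|\phi-g(\varepsilon)\|^2,$$
$$D_3=\inf_{O\text{ open}}\big(|O|+\rho_\pi(O^c)\big),\qquad D_4=\pi\{x=\varepsilon\}.$$
The first two infima are the same over Borel $g$ as over bounded continuous $g$. Hence all four functions are upper semicontinuous on $\Pi$, and each set $\{D_j<1/n\}$ is open.

These sets are also dense:

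- For $D_1$, Step 2 gives $D_1\le C_d(r^2+\zeta)$.
- For $D_2$, split each noise cube $Q$ into Borel sets of masses $\pi(Q\times Q')$. Map each set onto the data marginal of $\pi|_{Q\times Q'}$, which is possible because $\mu$ is atomless.
- For $D_3$, use Step 1 and outer regularity.
- For $D_4$, use product couplings within small cubes.

By Baire's theorem, all four functions vanish on a dense $G_\delta$. There $D_1=0$ makes $(\varepsilon,x)$ a function of $Pz$. Since $x\ne\varepsilon$, the same is true of $t$ provided $Px\ne P\varepsilon$. To ensure this, apply the argument for $D_4$ to the closed event $\{Px=P\varepsilon\}$, which product couplings also avoid. Then $Pz=P\varepsilon+t(Px-P\varepsilon)$ determines $t$, proving (1). Claim (2) follows from $D_3=0$ and the Borel–Cantelli lemma. Claim (3) follows from $D_2=0$. ∎

### A.5 Proof of Theorem 2

**Step 1: Few points on a ray have small error.** Fix a Borel field $f$ and an atom $a$ of mass $m$. For a unit vector $\vartheta$, the segment from $\varepsilon=a+r\vartheta$ to $a$ has loss
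$$e(\varepsilon)=\frac1r\int_0^r\|f(a+v\vartheta)+r\vartheta\|^2\,dv .$$
Suppose two radii $0<\alpha\le r<r'$ both have $e\le\alpha^2$. The triangle inequality in $L^2([0,r],dv/r)$ gives
$$r'-r\le\alpha+\alpha\sqrt{r'/r}\le2\alpha+(r'-r)/2 .$$
Thus $r'-r\le4\alpha$, and $\{e\le\alpha^2\}$ meets each ray from $a$ in length at most $5\alpha$.

**Step 2: Bound their Gaussian mass.** Let $\varphi$ be the Gaussian density, $R=\|\varepsilon-a\|$ and $\Theta=(\varepsilon-a)/R$. The function $r^{d-1}\varphi(a+r\vartheta)$ vanishes at $0$ and at $\infty$, so its maximum is at most half its total variation. Integrating over directions,
$$\mu\{e\le\alpha^2\}\le\frac{5\alpha}2\,\mathbb E|H|,\qquad H=\frac{d-1}R-\langle\varepsilon,\Theta\rangle .$$
Negative moments of $R$ are largest when $a=0$. For $d\ge3$, Gaussian integration by parts gives
$$\mathbb EH^2=\mathbb E\|\Theta\|^2+\mathbb E\operatorname{tr}\big[(\nabla\Theta)^2\big]=1+(d-1)\,\mathbb ER^{-2}\le1+\frac{d-1}{d-2}\le3 .$$
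For $d=2$, we have $\mathbb E|H|\le\mathbb E\|\varepsilon\|^{-1}+\mathbb E\|\varepsilon\|=\sqrt{2\pi}$. In both cases $\mu\{e\le\alpha^2\}\le7\alpha$.

**Step 3: Integrate.** Under any coupling,
$$\mathbb E[e(\varepsilon);\,x=a]\ge\int_0^{m/7}2\alpha(m-7\alpha)\,d\alpha=\frac{m^3}{147}.$$
Sum over the atoms. ∎

## Appendix B. Proofs for Section 4: The Price of Regularity

### B.1 Lower Bounds

We use the following Kakeya estimates. Fix $\lambda>0$. Suppose at least $\lambda\delta^{1-n}$ tubes of length one and radius $\delta$ lie in a ball of radius $1/\lambda$ in $\mathbb R^n$. Suppose their directions are $\delta$-separated and a measurable set $E$ contains at least a fraction $\lambda$ of each. Then, for small $\delta$:

- $|E|\ge c_\lambda/\log(1/\delta)$ if $n=2$ [16];
- $|E|\ge c_{\lambda,\kappa}\,\delta^\kappa$ for every $\kappa>0$ if $n=3$ [17, Theorem 1.2].

Take any coupling and any $L$-Lipschitz $f$. Put $\alpha=\max\{\mathcal L_\pi(f)^{1/2},1/L\}$ and $\delta=\alpha/L\ge L^{-2}$. We may assume $\alpha\le1$. Constants below depend only on $d$ and $\nu$.

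**Step 1: Reduce to dimension $k+1$.** Choose $R,p>0$ such that, under every coupling, the event
$$1\le\|P_\perp\varepsilon\|\le2,\qquad\|\varepsilon\|\le R,\qquad\|x\|\le R$$
has probability at least $2p$. By Markov's inequality, it contains a compact set of *good pairs*, of probability at least $p/2$, on which $\int_0^1\|f(z_t)-u\|^2dt\le\alpha^2/p$.

By polar coordinates, there is a unit vector $\vartheta\in V^\perp$ such that the noise points of good pairs fill a subset of the half-space $\mathbb R_+\vartheta+V$ of volume at least $c$. Their segments stay in this half-space. Work there, with coordinates $(z_1,z')$, and put $g=-\langle f,\vartheta\rangle$.

Since $x_1=0$, every good segment satisfies $|g(z_t)-\varepsilon_1|\le A\alpha$, with $A=2/\sqrt p$, on a set of times in $[1/2,1]$ of measure at least $1/4$.

**Step 2: Find a small level set.** Define
$$E_r=\{z:\ \|z\|\le R+1,\ |g(z)-r|\le(A+1)\alpha\}.$$
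Then $\int_1^2|E_r|\,dr\le C\alpha$. So there is $r\in[1,2]$ such that $|E_r|\le C\alpha$ and the good noise points with $\varepsilon_1=r$ have $k$-dimensional measure at least $c$. Choose at least $c\delta^{-k}$ of these points, $\delta$-separated, and one good segment from each. By the Lipschitz bound, $E_r$ contains the $\delta$-ball around $z_t$ at each of the times found in Step 1.

**Step 3: Turn starting points into directions.** The projective map $(z_1,z')\mapsto(1,z')/(r-z_1)$ is uniformly bi-Lipschitz on $\{\|z\|\le R+1,\ z_1\le3r/4\}$. It sends the segment from $(r,\varepsilon')$ to $(0,x')$ to the path
$$t\mapsto\frac{(1,\varepsilon')}{tr}+\frac{(0,x'-\varepsilon')}r,$$
which is straight and has direction $(1,\varepsilon')$.

We obtain at least $c\delta^{-k}$ tubes of radius $c\delta$ with $c\delta$-separated directions. A set of volume $O(\alpha)$ contains a fixed fraction of a unit-length piece of each. The Kakeya estimates give $\alpha\ge c/\log L$ for $k=1$, and $\alpha\ge c_\kappa L^{-\kappa}$ for every $\kappa>0$ when $k=2$. For large $L$ and $\kappa<1$ these bounds exceed $1/L$, so they apply to $\mathcal L_\pi(f)^{1/2}$. This proves parts (1) and (2). ∎

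### B.2 Upper Bound

Fix a unit vector $e\in V$ and pair the other $k-1$ coordinates of $V$ identically. Represent a point by its *radius* $\|P_\perp z\|$ and its *height* $\langle z,e\rangle$. This representation is 1-Lipschitz, and interpolation is linear in it.

For small $\tau$, set
$$\Lambda=\log(1/\tau),\qquad M=\lceil\tau^{-5}\rceil,\qquad N=\lceil\tau^{-7}\rceil,\qquad r_j=\tau(1+\tau)^j\quad(j\ge0).$$
There are at most $\tau^{-2}$ shells $r_j\le\|P_\perp\varepsilon\|<r_{j+1}$ with $r_j\le\Lambda$. They carry all but $O(\tau)$ of the noise.

**Step 1: Assign random trees to each shell.** Draw independent standard normals $G_{jm}$ for $m\le M$. For shell $j$, place $M$ copies of the tree of Lemma A.1 using the maps
$$(s,y)\mapsto\big(r_j(1-s),\ \tau y+G_{jm}\big).$$
Sample a pair as follows.

1. Draw $P_\perp\varepsilon$. If it lies in shell $j$, set $s=1-\|P_\perp\varepsilon\|/r_j\in[-\tau,0]$.
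2. Draw $y$ uniformly from $[-\tau/2,0]$, and take the first tube $T_\omega$ containing $(s,y)$.
3. Draw $y'$ uniformly from $T'_\omega(1)$ and $m$ uniformly from $\{1,\dots,M\}$.
4. Give the noise height $\tau y+G_{jm}$ and the data height $\tau y'+G_{jm}$.

Outside the shells, use one standard normal for both heights.

**Step 2: Check the marginals.** Condition on $P_\perp\varepsilon$. Each $\omega$ has probability at most $4h/\tau$, and the slices $T'_\omega(1)$ are disjoint of length $\tau h$. So each of $\tau y$ and $\tau y'$ has a density $\psi\le4\tau^{-3}$ supported in $[-2\tau,2\tau]$.

The corresponding height has density $M^{-1}\sum_m\psi(\cdot-G_{jm})$. Let $\varphi$ be the standard normal density. Over the random shifts, this density has mean $\psi*\varphi$ and variance at most $4\tau^2\,\psi*\varphi$. Moreover,
$$\|\psi*\varphi-\varphi\|_1=O(\tau),\qquad\int\sqrt{\psi*\varphi}=O(1).$$
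Both marginals therefore have expected total variation error $O(\tau)$.

**Step 3: Bound collisions.** Let $E_j$ be the union of the trees of shell $j$ over $2\tau\le s\le1-2\tau$. The interpolant lies in the set of its own shell with probability $1-O(\tau)$.

Let $E_j^+$ be the $(\tau h/2)$-neighborhood of $E_j$. The placed lines have slopes at most one in absolute value. Lemma A.1(1) therefore bounds every vertical slice of $E_j^+$ by $12M\tau/N$.

For a pair from shell $j$, condition on all sampling choices and on the shifts of the other shells. The height of $z$ is then normal with variance one. Hence the probability that $z$ lies in $\bigcup_{i\ne j}E_i^+$ is at most
$$\tau^{-2}\cdot12M\tau/N=O(\tau).$$

Fix shifts for which this probability and both marginal errors are $O(\tau)$. Correct each endpoint by a maximal coupling to its required law. This gives an exact $\pi\in\Pi$ and changes the pair with probability $O(\tau)$.

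**Step 4: Define the field.** Set $g=r_j$ on $E_j\setminus\bigcup_{i\ne j}E_i^+$. These sets are $(\tau h/2)$-separated, so $g$ extends to a $2\Lambda/(\tau h)$-Lipschitz function with values in $[0,\Lambda]$. Put
$$f(z)=-g\big(\|P_\perp z\|,\langle z,e\rangle\big)\,\frac{P_\perp z}{\max\{\|P_\perp z\|,\tau^2\}} .$$
Then $\mathrm{Lip}(f)\le\exp(O(\tau^{-7}))$.

Points of $E_j$ have radius at least $2\tau^2$. Outside an event of probability $O(\tau)$, we thus have $\|f(z)-u\|=O(\tau\Lambda)$. That event contributes $O(\tau\Lambda^2)$ to the loss, because $\|f\|\le\Lambda$ and both endpoints have Gaussian tails. Taking $\tau$ to be a suitable constant multiple of $(\log L)^{-1/7}$ gives
$$F_L=O\big((\log L)^{-1/7}(\log\log L)^2\big)=O\big((\log L)^{-1/8}\big).\qquad∎$$
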